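\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\newtheorem{syst}{System}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inter}{int}

\title{\LARGE\bf Deciding the Reachability of Consensus in Cubic Time\\ for Switched Systems with Nonincreasing Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider switched systems given by $m$ real $n\times n$ matrices that fix the all-ones vector and do not increase the spread $\max_i x_i-\min_i x_i$. Negative entries are allowed. Chevalier, Hendrickx and Jungers showed that $O(3^nmn^2)$ operations suffice to decide whether some switching sequence drives every initial state to consensus. We decide this in $O(mn^3)$ operations. When such a sequence exists, we prove that there is a periodic one with period at most $2n^{11/2}$, where the earlier bound was exponential. For rational entries, this sequence can be computed in polynomial time and the decision problem is NL-complete.

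Our criterion and a polynomial length bound hold for every nonincreasing polyhedral seminorm, in terms of its number of facets. For convergence under all switching sequences we save only a polynomial factor.

\section{Introduction}

Agents that repeatedly combine their value with those of their neighbours appear in vehicle coordination, in sensor networks and in models of flocking \cite{JLM}. Their dynamics have the form
$$x_i(t+1)=\sum_j a_{ij}(t)x_j(t),\qquad \sum_j a_{ij}(t)=1,$$
and one wants all values to tend to a common limit, called a \emph{consensus}. If the weights are nonnegative, the matrices are \emph{stochastic}. Negative weights are also used, because they can speed up convergence \cite{XB}. When the matrix is picked at each step from a set of $m$ matrices of size $n$, two questions arise. The first is whether every switching sequence leads to consensus. The second, \emph{reachability of consensus}, is whether at least one does.

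\vspace{.5cm}

Blondel and Olshevsky proved that the first question is decidable and NP-hard for stochastic matrices \cite{BO}. Chevalier, Hendrickx and Jungers \cite{CHJ} replaced nonnegativity by the weaker assumption that no matrix increases the spread of the values. Their main theorem decides both questions in $O(3^nmn^2)$ operations, by means of a graph on the faces of an invariant polyhedron. When consensus is reachable, their proof gives a converging periodic sequence of period $O(9^n)$. They later found the exact bound on the periods that must be examined for the first question \cite{CHJtight}.

For stochastic matrices, the same authors reduced the second question to the synchronization of automata \cite{CHJsync}. They obtained an $O(mn^4)$ algorithm and a period of at most $(n^3-n)/6$. The reduction works with zero patterns, so it is not available when entries can cancel.

\vspace{.5cm}

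A different approach comes from the work of Protasov and Voynov on semigroups without contractions \cite{VP,PV}. They recognize irreducible semigroups of constant spectral radius in polynomial time by averaging Kronecker squares. This technique adapts to the setting of \cite{CHJ}: one tests whether $1$ is an eigenvalue of $\frac1m\sum_a A_a\otimes A_a$ on the tensor square of the space of zero-sum row vectors, at a cost of $O(mn^4+n^6)$ with Gaussian elimination. We therefore regard mere solvability in polynomial time as implicit in their work.

A spectral test gives no polynomial bound on the period. Kiefer and Mascle \cite{KM} met the same gap for zero products of nonnegative integer matrices with joint spectral radius at most one, and closed it by a combinatorial argument.

\vspace{.5cm}

In this article, we improve the main theorem of \cite{CHJ} under its original assumption. We decide reachability of consensus in $O(mn^3)$ operations (Theorem \ref{t:main}), which is also the cost of the direct check of that assumption. For rational entries the problem is NL-complete (Theorem \ref{t:nl}). We bring the period down from $O(9^n)$ to $2n^{11/2}$ (Theorem \ref{t:length}); we know of no earlier polynomial bound in the presence of negative entries. More generally, we show that if matrices that do not increase a polyhedral seminorm have a contracting product, then they have one of length polynomial in the number of facets of the unit ball. For the first question our bound, $O(3^nm)$ word operations, remains exponential.

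The gain comes from following the facets of the invariant polyhedron backwards in time. There are only $n(n-1)$ of them. Cancellations depend on which facets occur together, and we show that a single partition of the facets records enough of this information. We borrow the action on faces from Lagarias and Wang \cite{LW}, the invariant quadratic form from \cite{PV}, and the idea of growing a set by prefixing short words from \cite[Lemma 11]{KM}.

\subsection{Outline}

Section \ref{s:setting} states the problems. Section \ref{s:polytope} introduces the dual polytope and the graph of facets. Section \ref{s:finite} bounds the length of contracting products. Section \ref{s:graph} characterizes their existence, and Section \ref{s:comp} derives the algorithms. Section \ref{s:stoch} applies the method to stochastic matrices.

\section{Problem Setting}\label{s:setting}

Let $S=\{A_1,\dots,A_m\}$ be a set of real $n\times n$ matrices, with $n\ge2$. Each switching sequence $\sigma:\mathbb N\to\{1,\dots,m\}$ defines the following dynamics.

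\begin{syst}\label{sys}
$x(t+1)=A_{\sigma(t)}x(t)$, with $x(0)=x_0\in\mathbb R^n$.
\end{syst}

We write $\one$ for the all-ones column vector, $e_1,\dots,e_n$ for the canonical \emph{row} vectors, and
$$\|x\|_\cP=\tfrac12\big(\max_i x_i-\min_i x_i\big).$$
The next assumption and the two problems are those of \cite{CHJ}.

\begin{ass}\label{a:1}
Every $A\in S$ satisfies $A\one=\one$ and $\|Ax\|_\cP\le\|x\|_\cP$ for all $x$.
\end{ass}

\begin{prob}[Asymptotic stability]\label{p:1}
Does System \ref{sys} converge to a multiple of $\one$ for all $\sigma$ and all $x_0$?
\end{prob}

\begin{prob}[Reachability of consensus]\label{p:2}
Is there one $\sigma$ for which System \ref{sys} converges to a multiple of $\one$ from all $x_0$?
\end{prob}

Most of our arguments need less. A \emph{polyhedral seminorm} is a function $\|x\|=\max_{u\in R}ux$, where $R=-R$ is a nonempty finite set of nonzero row vectors. We remove redundant vectors, so that $R$ is the vertex set of its convex hull. Then $\ell=|R|$ is the number of facets of the unit ball. We denote by $d\le n$ the dimension of the span of $R$.

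\begin{ass}\label{a:2}
A polyhedral seminorm is given, and $\|Ax\|\le\|x\|$ for all $A\in S$ and all $x$.
\end{ass}

Assumption \ref{a:1} is a special case, in which the seminorm is always understood to be $2\|\cdot\|_\cP$.

For a word $w=a_1\cdots a_t$ over the letters $1,\dots,m$, we set $|w|=t$ and $A_w=A_{a_1}\cdots A_{a_t}$. As a switching sequence, a word is thus read from right to left. We call $w$ and $A_w$ \emph{contracting} if there is $r<1$ such that $\|A_wx\|\le r\|x\|$ for all $x$. The link with convergence is essentially in \cite{CHJ}.

\begin{lem}\label{l:conv}
Let $S$ satisfy Assumption \ref{a:1}.
\begin{itemize}
\item[(a)] The answer to Problem \ref{p:2} is positive if and only if some word is contracting. Repeating such a word drives every $x_0$ to consensus.
\item[(b)] The answer to Problem \ref{p:1} is positive if all words of some length are contracting. It is negative if some nonempty word has no contracting power.
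\end{itemize}
\end{lem}
\begin{proof}
Each $x$ differs by a multiple of $\one$ from a vector of maximum norm $\|x\|_\cP$. Hence, for every product $B$ of matrices of $S$,
$$\|Bx-x\|_\infty\le\|B-I\|_\infty\|x\|_\cP,\qquad \|Bx\|_\cP\le\|x\|_\cP\sum_i\|Be_i^\top\|_\cP .$$
By the first inequality with $B\in S$, a trajectory whose seminorm decays geometrically has summable increments. It therefore converges, and its limit has seminorm zero. By the second, if $\sigma$ drives every initial state to consensus, then $A_{\sigma(t)}\cdots A_{\sigma(0)}$ is contracting for all large $t$. Both (a) and (b) follow from these two facts.
\end{proof}

\section{Invariant dual polytope}\label{s:polytope}

In this section, we let the matrices act on row vectors, and we describe this action by a graph with $\ell$ nodes. Assumption \ref{a:2} is in force throughout.

\subsection{Faces and the graph of facets}

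Let $K$ be the convex hull of $R$ and $V$ its span. The interior $\inter(K)$ and the boundary $\partial K$ are taken in $V$, and $0\in\inter(K)$. The seminorm is the support function of $K$, so $\|Ax\|\le r\|x\|$ holds for all $x$ exactly when $KA\subseteq rK$. It follows that $K$, $V$ and $\inter(K)$ are invariant under right multiplication by the matrices of $S$.

We say that $w$ \emph{contracts} a point $y\in K$ if $yA_w\in\inter(K)$. A word is contracting if and only if it contracts every vertex $u\in R$.

For a nonempty $X\subseteq K$, let $F(X)$ be the smallest closed face of $K$ that contains $X$. A face is \emph{proper} if it differs from $K$. We use the following standard facts. A point $y$ lies in the relative interior of $F(y)$, and $F(y)=K$ if and only if $y\in\inter(K)$. If $y$ is a convex combination, with positive coefficients, of all points of a finite set $X$, then $F(y)=F(X)$. A face strictly contained in another has smaller dimension.

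The next lemma is a form of the observation of Lagarias and Wang \cite{LW} on which \cite{CHJ} is based.

\begin{lem}\label{l:face}
If $F(X)\subseteq F(Y)$, then $F(XA_w)\subseteq F(YA_w)$ for every word $w$. In particular, a word that contracts a point of $F(y)$ also contracts $y$.
\end{lem}
\begin{proof}
We may assume that $F(YA_w)$ is proper. It then equals $\{y\in K: f(y)=1\}$ for a linear form $f$ that is at most $1$ on $K$. The form $y\mapsto f(yA_w)$ is at most $1$ on $K$ and equals $1$ on $Y$. It therefore equals $1$ on $F(Y)$, which contains $X$. Thus $XA_w\subseteq F(YA_w)$.
\end{proof}

\begin{defi}[Graph of facets]\label{d:graph}
A \emph{graph of facets} has node set $R$. For each node $u$ and letter $a$, it has edges labelled $a$ from $u$ to the elements of a nonempty set $\delta(u,a)\subseteq R$ such that
$$F(\delta(u,a))=F(uA_a).$$
We denote by $\delta(u,w)$ the set of endpoints of the paths from $u$ labelled $w$.
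\end{defi}

One valid choice for $\delta(u,a)$ is the set of all vertices of $F(uA_a)$. A sparser choice will make the algorithm faster.

\begin{lem}\label{l:path}
In any graph of facets, $F(\delta(u,w))=F(uA_w)$ for all $u$ and $w$.
\end{lem}
\begin{proof}
This is clear for the empty word. A face contains $\delta(u,wa)$ if and only if it contains $sA_a$ for every $s\in\delta(u,w)$. So $F(\delta(u,wa))=F(\delta(u,w)A_a)$, and this equals $F(uA_wA_a)$ by induction and Lemma \ref{l:face}.
\end{proof}

A \emph{terminal component} of a directed graph is a strongly connected component that no edge leaves. Every node has a path to a terminal component.

\subsection{The dual polytope of System \ref{sys}}

For the seminorm $2\|\cdot\|_\cP$, the set $R$ consists of the \emph{roots} $r_{ij}=e_i-e_j$ with $i\ne j$. Thus $\ell=n(n-1)$ and $d=n-1$. For a set $X$ of roots, we denote by $I(X)$ the set of their first indices and by $J(X)$ the set of their second indices.

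\begin{lem}\label{l:root}
For this seminorm, the following hold.
\begin{itemize}
\item[(a)] $K=\{y: y\one=0,\ \|y\|_1\le2\}$.
\item[(b)] If $y\in K$ and $\|y\|_1=2$, the vertices of $F(y)$ are the $r_{ij}$ with $y_i>0>y_j$.
\item[(c)] A nonempty set $X$ of roots has $F(X)=K$ if and only if $I(X)\cap J(X)\neq\emptyset$. Otherwise, the vertices of $F(X)$ are the $r_{ij}$ with $i\in I(X)$ and $j\in J(X)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $y\one=0$ and $\|y\|_1=2$, and let $I$ and $J$ index the positive and the negative entries of $y$. Then
$$y=\sum_{i\in I,\,j\in J}y_i|y_j|\,r_{ij}$$
is a convex combination with positive coefficients. Since $0\in K$ and the roots have norm $2$, this gives (a).

The form $z\mapsto\frac12(\sum_{I}z_i-\sum_J z_j)$ is at most $1$ on the roots, with equality exactly for the roots in this combination. This gives (b), and confirms that each root is a vertex.

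For (c), the barycentre of $X$ has norm $2$ if and only if no cancellation occurs, that is, if and only if $I(X)\cap J(X)=\emptyset$. In that case we apply (b) to the barycentre.
\end{proof}

In particular, a matrix with $A\one=\one$ satisfies Assumption \ref{a:1} exactly when any two of its rows are at $\|\cdot\|_1$-distance at most $2$.

Lemma \ref{l:root} also shows that the following is a graph of facets, which we call the \emph{sparse graph}. Let $y=uA_a$. If $\|y\|_1<2$, put $\delta(u,a)=\{u,-u\}$. Otherwise, let $p$ and $q$ be the first indices with $y_p>0$ and $y_q<0$, and put
\begin{equation}\label{e:sparse}
\delta(u,a)=\{r_{iq}: y_i>0\}\cup\{r_{pj}: y_j<0\}.
\end{equation}
In both cases $|\delta(u,a)|\le n$.

\section{Polynomial finiteness}\label{s:finite}

In this section, we show that a contracting word, if one exists, can be taken short. We begin with a single vertex. Its image may visit exponentially many faces when letters are appended. We instead add words at the front, in such a way that the face only grows.

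\begin{prop}\label{p:vertex}
Let $S$ satisfy Assumption \ref{a:2} and have a contracting product. Then every $u\in R$ is contracted by a word of length at most $\ell(d^2+d+1)$.
\end{prop}
\begin{proof}
Fix a graph of facets. There are a word $p$ with $|p|<\ell$ and a node $v\in\delta(u,p)$ that lies in a terminal component. By Lemmas \ref{l:face} and \ref{l:path}, if $w$ contracts $v$, then $pw$ contracts $u$. It therefore suffices to contract $v$ with at most $\ell d(d+1)$ letters. We call a word $z$ a \emph{loop} if $v\in\delta(v,z)$.

\medskip\noindent\textit{Claim 1. Some loop contracts $v$.}
Let $z_1$ be contracting and let $s\in\delta(v,z_1)$. The component of $v$ is terminal, so $v\in\delta(s,z_2)$ for some $z_2$. The loop $z_1z_2$ contracts $v$.

\medskip\noindent\textit{Claim 2. For every loop $z$, the point $vA_z$ is an affine combination of points $vA_{z'}$, where the $z'$ are loops of length less than $\ell(d+1)$.}
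We use a dimension argument that goes back to Sch\"utzenberger \cite{Sch}. For $s\in R$ and $t\ge0$, consider the affine hull
$$W_t(s)=\aff\{vA_z: |z|\le t,\ s\in\delta(v,z)\}\subseteq V,$$
the empty set having dimension $-1$. We have
\begin{equation}\label{e:W}
W_{t+1}(s')=\aff\Big(W_t(s')\ \cup\bigcup_{s,a:\ s'\in\delta(s,a)}W_t(s)A_a\Big).
\end{equation}
Hence the family $(W_t(s))_{s\in R}$ is constant from the first step at which it does not change. Until then, the integer $\sum_s(1+\dim W_t(s))$ increases strictly. It starts at $1$ and never exceeds $\ell(d+1)$. Taking $s=v$ proves the claim.

\medskip
Now let $w$ be any word for which $G=F(vA_w)$ is proper. The set $\aff G$ lies in a supporting hyperplane of $K$, so it does not meet $\inter(K)$. By Claim 1, some loop $z$ satisfies
$$vA_zA_w\notin\aff G,$$
and by Claim 2 we can choose it with $|z|<\ell(d+1)$. As $z$ is a loop, Lemma \ref{l:path} gives $v\in F(vA_z)$. Lemma \ref{l:face} then gives $G\subseteq F(vA_{zw})$, and the inclusion is strict.

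Replacing $w$ by $zw$ thus increases the dimension of $F(vA_w)$. Starting from the empty word, we reach $F(vA_w)=K$ after at most $d$ replacements.
\end{proof}

Next, we combine the words found for the different vertices. Under Assumption \ref{a:1}, contracting one root also merges others, which saves a factor of order $\sqrt n$.

\begin{lem}\label{l:rounds}
Let $S$ satisfy Assumption \ref{a:2}, and suppose that every vertex is contracted by a word of length at most $L$. Then some contracting word has length at most $\ell L/2$. Under Assumption \ref{a:1}, some contracting word has length at most $2n^{3/2}L$.
\end{lem}
\begin{proof}
Call a set $H=-H\subseteq R$ a \emph{transversal} of $w$ if it meets every proper face of the form $F(uA_w)$, $u\in R$. The set $R$ is a transversal of the empty word, and a word with an empty transversal is contracting.

Let $H$ be a transversal of $w$ and let $z$ be a word. For each $s\in H$ not contracted by $z$, choose a vertex $\phi(s)$ of $F(sA_z)$, with $\phi(-s)=-\phi(s)$. The chosen vertices form a transversal of $wz$. Indeed, if $F(uA_{wz})$ is proper, then $F(uA_w)$ is proper and contains some $s\in H$, and $F(sA_z)\subseteq F(uA_{wz})$ by Lemma \ref{l:face}.

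We call the passage from $w$ to $wz$, with $|z|\le L$, a \emph{round}. If $z$ contracts an element of $H$, the round decreases the number of opposite pairs in the transversal. This proves the first bound.

Under Assumption \ref{a:1}, we view $H$ as a simple graph on $\{1,\dots,n\}$ with $h=|H|/2$ edges. Suppose that $i\neq j$ have $c$ common neighbours, and let $z$ contract $r_{ij}$. Let $k$ be a common neighbour such that $y=r_{ik}A_z$ and $y'=r_{jk}A_z$ both lie in $\partial K$. We have $\|y-y'\|_1=\|r_{ij}A_z\|_1<2$. If no entry were positive in both $y$ and $y'$, we would get
$$\|y-y'\|_1\ge\sum_{p:\,y_p>0}(y_p-y'_p)+\sum_{p:\,y'_p>0}(y'_p-y_p)\ge2 .$$
So some entry is positive in both, and likewise some entry is negative in both. By Lemma \ref{l:root}(b), we can choose $\phi(r_{ik})=\phi(r_{jk})$. Each common neighbour therefore saves an edge, by contraction or by merging, and the new transversal has $h'\le h-c$ edges.

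Suppose that $h>n^{3/2}$. By convexity, the number of paths with two edges in $H$ is
$$\sum_k\binom{\deg k}{2}\ge h\Big(\frac{2h}{n}-1\Big)\ge\frac{h^2}{n}.$$
Hence some pair $i,j$ has $c\ge2h^2/n^3$. The corresponding round gives $h'=0$ or
$$\frac1{h'}\ge\frac1h+\frac{c}{h^2}\ge\frac1h+\frac2{n^3}.$$
After at most $\frac12n^{3/2}+1\le n^{3/2}$ such rounds, we have $h\le n^{3/2}$. At most $n^{3/2}$ further rounds, each removing an edge, empty the transversal.
\end{proof}

\begin{thm}\label{t:length}
If $S$ satisfies Assumption \ref{a:2} and has a contracting product, then it has one of length at most $\frac12\ell^2(d^2+d+1)$.

If $S$ satisfies Assumption \ref{a:1} and the answer to Problem \ref{p:2} is positive, then a periodic sequence of period at most $2n^{11/2}$ drives every initial state to consensus.
\end{thm}
\begin{proof}
We combine Proposition \ref{p:vertex} with Lemmas \ref{l:rounds} and \ref{l:conv}. In the second case, $\ell(d^2+d+1)=n(n-1)(n^2-n+1)\le n^4$.
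\end{proof}

The first bound must depend on $\ell$, even for a single matrix and $d=2$. To see this, let $A$ be $\lambda$ times the rotation by $\pi/k$, with $k\ge2$, and let $R=\{\pm e_1A^t: 0\le t<k\}$. For $\lambda<1$ close to $1$, these $2k$ points are the vertices of an invariant polygon, and the first contracting power of $A$ is $A^k=-\lambda^kI$.

\section{Graph characterization of reachability}\label{s:graph}

In this section, we read the existence of a contracting product from a graph of facets. Lemma \ref{l:path} suggests examining all the sets $\delta(u,w)$, which may be exponentially many. We show that, inside a terminal component, nothing is lost by merging these sets whenever they overlap. The construction is a one-directional version of the folding of Stallings \cite{St}.

\begin{defi}[Folding]\label{d:fold}
Let $C$ be a terminal component of a labelled graph in which every successor set $\delta(u,a)$ is nonempty. The \emph{folding} of $C$ is the finest equivalence relation $\approx$ on $C$ such that, for every letter $a$,
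\begin{equation}\label{e:fold}
u\approx u',\quad s\in\delta(u,a),\quad s'\in\delta(u',a)\quad\Longrightarrow\quad s\approx s' .
\end{equation}
We refer to its classes as the \emph{classes} of $C$.
\end{defi}

The folding exists because the total relation satisfies (\ref{e:fold}) and because (\ref{e:fold}) is preserved under intersection. By induction on $|w|$, the set $\delta(u,w)$ lies in a single class for each $u\in C$.

The following lemma describes what prevents contraction. It is close to the result of Protasov and Voynov that an irreducible semigroup of constant spectral radius has an orbit on an ellipsoid \cite[Theorem 3]{PV}. We need no irreducibility, and the point that matters for us is (b).

\begin{lem}\label{l:MZ}
Let $S$ satisfy Assumption \ref{a:2} and have no contracting product. There are a nonempty set $M\subseteq\partial K$ and a subspace $Z\subseteq V$, disjoint from $M$, such that
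\begin{itemize}
\item[(a)] $MA_a\subseteq M$ and $ZA_a\subseteq Z$ for every letter $a$;
\item[(b)] $F(y)\subseteq K\cap(y+Z)\subseteq M$ for every $y\in M$.
\end{itemize}
\end{lem}
\begin{proof}
Consider on $V$ the positive semidefinite quadratic forms
$$Q_t(y)=m^{-t}\sum_{|w|=t}\|yA_w\|_2^2 .$$
They are uniformly bounded on $K$, and $Q_{t+1}(y)=\frac1m\sum_aQ_t(yA_a)$. Every word leaves some vertex on $\partial K$. Hence $\sum_{u\in R}Q_t(u)\ge\eta^2$, where $\eta>0$ is the Euclidean distance from $0$ to $\partial K$.

Let $Q$ be a limit point of the averages $\frac1T\sum_{t<T}Q_t$. It is a nonzero positive semidefinite form. Since $(Q_T-Q_0)/T\to0$, it satisfies
\begin{equation}\label{e:Q}
Q(y)=\frac1m\sum_aQ(yA_a).
\end{equation}
Put $\gamma=\max_KQ>0$ and
$$M=\{y\in K:Q(y)=\gamma\},\qquad Z=\{y\in V:Q(y)=0\}.$$
These sets are disjoint, and $M\subseteq\partial K$ by homogeneity. As $Q$ is semidefinite, $Z$ is a subspace and $Q$ is constant on its cosets. This gives the second inclusion of (b). Statement (a) follows from (\ref{e:Q}), because $Q\le\gamma$ on $K$ and $Q\ge0$ on $V$.

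Finally, let $y\in M$ and $y'\in F(y)$, and put $g=y'-y$. Since $y$ is in the relative interior of $F(y)$, both points $y\pm\varepsilon g$ lie in $K$ for some $\varepsilon>0$. Therefore
$$2\gamma\ge Q(y+\varepsilon g)+Q(y-\varepsilon g)=2\gamma+2\varepsilon^2Q(g),$$
and $g\in Z$.
\end{proof}

\begin{thm}\label{t:crit}
Let $S$ satisfy Assumption \ref{a:2}, and fix any graph of facets. Then $S$ has a contracting product if and only if every terminal component has a class $X$ with $F(X)=K$.

Under Assumption \ref{a:1}, the answer to Problem \ref{p:2} is positive if and only if every terminal component has a class that contains two roots of the form $r_{ik}$ and $r_{kj}$, with $i=j$ allowed.
\end{thm}
\begin{proof}
\textit{Only if.} Let $w$ be contracting and let $u$ lie in a terminal component. By Lemma \ref{l:path}, the class $X$ that contains $\delta(u,w)$ satisfies $F(X)\supseteq F(uA_w)=K$.

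\noindent\textit{If.} Suppose that no product is contracting, and take $M$ and $Z$ from Lemma \ref{l:MZ}. By (b), $M$ contains a face, hence a vertex. For every vertex $u\in M$, (a) and (b) give
\begin{equation}\label{e:step}
\delta(u,a)\subseteq F(uA_a)\subseteq M\cap(uA_a+Z).
\end{equation}
So no edge leaves $M\cap R$, and this set contains a terminal component $C$.

Congruence modulo $Z$ satisfies (\ref{e:fold}) on $C$. Indeed, if $u-u'\in Z$, $s\in\delta(u,a)$ and $s'\in\delta(u',a)$, then
$$s-s'=(s-uA_a)+(u-u')A_a+(u'A_a-s')\in Z$$
by (\ref{e:step}) and (a). Each class $X$ of $C$ therefore lies in a coset $u+Z$ with $u\in M$. Its barycentre lies in $K\cap(u+Z)\subseteq\partial K$, so $F(X)\neq K$.

The second statement follows from Lemmas \ref{l:conv}(a) and \ref{l:root}(c).
\end{proof}

\begin{ex}
Let
$$A_1=\frac14\begin{pmatrix}3&-1&1&1\\-1&3&1&1\\1&1&3&-1\\1&1&-1&3\end{pmatrix}$$
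and let $A_2$ be a permutation matrix. In each matrix, any two distinct rows are at distance exactly $2$. Assumption \ref{a:1} holds, and no single letter contracts any root. Take for $\delta(u,a)$ all the vertices of $F(uA_a)$. Since $r_{13}A_1=r_{42}A_1=\frac12(1,-1,-1,1)$, we have
$$\delta(r_{13},1)=\delta(r_{42},1)=X,\qquad X=\{r_{12},r_{13},r_{42},r_{43}\}.$$

If $A_2$ exchanges $e_2$ and $e_3$, then $X$ is a terminal component and forms one class. Here $I(X)=\{1,4\}$ and $J(X)=\{2,3\}$, so consensus is not reachable.

If $A_2$ acts by $e_2\mapsto e_3\mapsto e_4\mapsto e_2$, the graph is strongly connected. From $r_{12}\approx r_{42}$, the letter $2$ gives $r_{13}\approx r_{23}$. Hence $r_{12}\approx r_{23}$, and consensus is reachable. In fact, $A_1A_2A_1A_2A_1$ has equal rows.
\end{ex}

\section{Computational aspects}\label{s:comp}

We now estimate the cost of the test in Theorem \ref{t:crit}. As in \cite{CHJ}, an operation is an arithmetic operation or comparison on entries, or an elementary step on the nodes of a graph. Statements about polynomial time or logarithmic space concern rational inputs written in binary.

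The folding is computed by merging classes, in the manner of Hopcroft and Karp \cite{HK}.

\begin{lem}\label{l:cost}
In a graph as in Definition \ref{d:fold}, with $N$ nodes and $E$ labelled edges, all terminal components and their classes can be found in $O(E+N\log N)$ operations.
\end{lem}
\begin{proof}
The components are found in linear time \cite{Tar}. For each node $u$ of a terminal component and each letter $a$, fix $s(u,a)\in\delta(u,a)$. Start with singleton classes and with the list of all pairs $(s(u,a),s')$, $s'\in\delta(u,a)$. Remove pairs from the list one at a time. When the two nodes $u,u'$ of a pair are in different classes, merge these classes and add the $m$ pairs $(s(u,a),s(u',a))$ to the list.

Every merge is forced by (\ref{e:fold}). At the end, two equivalent nodes $u,u'$ are joined by a chain of pairs that caused merges, so $s(u,a)$ and $s(u',a)$ are equivalent for all $a$. Together with the initial pairs, this gives (\ref{e:fold}). The result is thus the folding.

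There are fewer than $N$ merges, so at most $E+mN\le2E$ pairs are examined. We store the class of each node and rename the smaller class at each merge, which costs $O(N\log N)$ in total.
\end{proof}

We can now prove our main result.

\begin{thm}\label{t:main}
Under Assumption \ref{a:1}, Problem \ref{p:2} can be decided in $O(mn^3)$ operations. If the answer is positive and the entries are rational, a contracting word of length at most $2n^{11/2}$ can be computed in polynomial time.

Under Assumption \ref{a:2}, given rational $S$ and $R$, one can decide in polynomial time whether a contracting word exists, and if so compute one of length at most $\frac12\ell^2(d^2+d+1)$.
\end{thm}
\begin{proof}
\textit{Decision under Assumption \ref{a:1}:} The vector $r_{ij}A_a$ is the difference of two rows of $A_a$. Its norm and the set (\ref{e:sparse}) are obtained in $O(n)$ operations. The sparse graph, which has fewer than $n^2$ nodes and at most $mn^3$ edges, is therefore built in $O(mn^3)$ operations. Lemma \ref{l:cost} gives the classes within the same bound. Testing whether $I(X)$ meets $J(X)$ takes $O(n+|X|)$ operations for each class $X$. Theorem \ref{t:crit} then gives the answer.

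\textit{Decision under Assumption \ref{a:2}:} A vertex $u$ belongs to $F(y)$ if and only if some representation of $y$ as a convex combination of $R$ gives positive weight to $u$. This is decided by a linear program. We can thus build a graph of facets in polynomial time, and compute $F(X)$ for each class from its barycentre.

\textit{Construction of the word:} We run the recursion (\ref{e:W}), storing for each $s$ at most $d+1$ words whose points form an affine basis of $W_t(s)$. At each replacement in the proof of Proposition \ref{p:vertex}, one of the loops stored for $v$ is suitable, and we find it by trying them all. We then carry out the rounds of Lemma \ref{l:rounds}. There are polynomially many steps, each of which computes a product, an affine hull, a face or a count of common neighbours. All words have polynomial length, so all numbers have polynomial size.
\end{proof}

The sparse graph also determines the complexity class of the problem. The lower bound in the next theorem is known for automata \cite{HJ}. We include its short proof.

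\begin{thm}\label{t:nl}
For rational matrices satisfying Assumption \ref{a:1}, Problem \ref{p:2} is complete for nondeterministic logarithmic space (NL).
\end{thm}
\begin{proof}
\textit{Membership:} By Lemmas \ref{l:conv} and \ref{l:rounds}, the answer is positive if and only if each root is contracted by some word. By Lemmas \ref{l:path} and \ref{l:root}(c), a word contracts $u$ if and only if it labels two paths from $u$ that end at roots of the form $r_{ik}$ and $r_{kj}$.

For each $u$ in turn, we guess two such paths of the sparse graph letter by letter, keeping only their current endpoints. Testing an edge amounts to comparing sums of rational numbers. This takes logarithmic space, since iterated sums and products of binary integers are computable in logarithmic space \cite{HAB}.

\textit{Hardness:} Take a directed graph on $\{1,\dots,n\}$ and two nodes $s\ne t$. For each edge $(i,j)$ with $i\neq t$, take the map that sends $i$ to $j$ and fixes the other nodes. Add the map that fixes $t$ and sends all other nodes to $s$. Represent each map $f$ by the stochastic matrix with rows $e_{f(i)}$. A product is contracting exactly when the composed map is constant.

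If $t$ is reachable from $s$, the last map followed by the maps of a simple path from $s$ to $t$ is constant. Otherwise, all maps fix $t$ and send the set of nodes reachable from $s$ into itself, so no composition is constant. This is a logarithmic space reduction from directed reachability.
\end{proof}

For Problem \ref{p:1}, we still use a graph on all the faces, as in \cite{CHJ}. Working with $K$ makes its edges cheaper to compute.

\begin{prop}\label{p:one}
Under Assumption \ref{a:1}, Problem \ref{p:1} can be decided in $O(3^nm)$ operations, if bitwise operations on $O(n)$ bits (the size of a node address) have unit cost.
\end{prop}
\begin{proof}
By Lemma \ref{l:root}, the proper faces $G$ of $K$ correspond to the pairs $(I,J)$ of disjoint nonempty sets of indices. For a letter $a$, put
$$X=\bigcup_{i\in I,\,j\in J}\delta(r_{ij},a),\qquad\Phi_a(I,J)=(I(X),J(X)).$$
Then $F(GA_a)=F(X)$. We draw an edge labelled $a$ from $(I,J)$ to $\Phi_a(I,J)$ when $I(X)$ and $J(X)$ are disjoint. By Lemma \ref{l:face}, a word $w$ labels a path from $G$ if and only if $F(GA_w)$ is proper. If $w$ labels a cycle, none of its powers is contracting. If there is no cycle, all words of length $3^n$ are contracting. By Lemma \ref{l:conv}(b), it suffices to search this graph for a cycle.

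The values of $\Phi_a$ on pairs of singletons cost $O(mn^3)$ in total. If $I$ splits into nonempty sets $I_1$ and $I_2$, then $\Phi_a(I,J)$ is the componentwise union of $\Phi_a(I_1,J)$ and $\Phi_a(I_2,J)$, and similarly for $J$. We store sets as bit vectors, and we store $(I,J)$ at address $\tau(I)+2\tau(J)$, where $\tau(I)=\sum_{i\in I}3^{i-1}$ is tabulated once. In order of increasing address, each remaining value then costs $O(1)$. The construction and the search both take $O(3^nm)$ operations.
\end{proof}

\section{Sets of stochastic matrices}\label{s:stoch}

In this section, we show that for stochastic matrices it is enough to fold a graph on the agents. This gives $O(mn^2)$ operations, against $O(mn^4)$ in \cite{CHJsync}. Partitions of the indices also govern the related question of primitivity for matrices without zero rows or columns \cite{PVprim}. Wu and Zhu \cite{WZ} decide that question in $O(mn^2)$ operations and also study products with a positive column. We therefore present this case as an application of Lemma \ref{l:MZ}, without a claim of priority.

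The \emph{graph of agents} has nodes $1,\dots,n$ and successor sets $\delta_0(i,a)=\{k:(A_a)_{ik}>0\}$. Thus $\delta_0(i,w)$ is the support of row $i$ of $A_w$. A word is contracting if and only if any two of these supports meet. By (\ref{e:fold}), each letter sends each class of a terminal component into a single class.

\begin{prop}\label{p:stoch}
For a set of stochastic matrices, the answer to Problem \ref{p:2} is positive if and only if the graph of agents has a single terminal component $T$ and any two classes of $T$ are sent into one class by some word.
\end{prop}
\begin{proof}
\textit{Only if.} For a contracting word $w$, the sets $\delta_0(i,w)$ and $\delta_0(j,w)$ meet for all $i$ and $j$. Both conditions follow.

\noindent\textit{If.} Suppose that both conditions hold and that no word is contracting. Take $M$ and $Z$ from Lemma \ref{l:MZ}. If $r_{ij}\in M$, then $r_{ij}A_w\in M\subseteq\partial K$, so rows $i$ and $j$ of $A_w$ have disjoint supports. Lemmas \ref{l:root}(b) and \ref{l:MZ}(b) give
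\begin{equation}\label{e:stoch}
r_{kl}\in M\cap(r_{ij}A_w+Z)\qquad\text{for all }k\in\delta_0(i,w),\ l\in\delta_0(j,w).
\end{equation}
The set $M$ contains a root. Using (\ref{e:stoch}), we can move its second index into $T$, and then its first index to any prescribed agent of $T$. So each $i\in T$ has a partner $j\in T$ with $r_{ij}\in M$.

Write $i\equiv i'$ if $e_i-e_{i'}\in Z$. For $i\in T$, applying (\ref{e:stoch}) with a fixed $l$ shows that all elements of $\delta_0(i,a)$ are equivalent under $\equiv$. Hence $e_iA_a-e_k\in Z$ for every $k\in\delta_0(i,a)$. As $ZA_a\subseteq Z$, the relation $\equiv$ satisfies (\ref{e:fold}) on $T$. Therefore $k\approx l$ implies $k\equiv l$.

Now take partners $i,j\in T$ and a word that sends their classes into one class. Then (\ref{e:stoch}) gives a root in $M\cap Z$, a contradiction.
\end{proof}

The graph of agents has at most $mn^2$ edges, so Lemma \ref{l:cost} finds $T$ and its classes in $O(mn^2)$ operations. The last condition is checked within the same bound, by a backward search from the diagonal in the graph of pairs of classes, as for automata \cite{Epp}.

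\begin{cor}
For stochastic matrices, Problem \ref{p:2} can be decided in $O(mn^2)$ operations, which is linear in the number of entries.
\end{cor}

\section{Conclusion}

Under the assumption of \cite{CHJ}, the two consensus problems had the same exponential upper bound. We have shown that reachability of consensus can be decided in $O(mn^3)$ operations, that it is NL-complete for rational entries, and that a positive answer always comes with a switching sequence of polynomial period. No polynomial algorithm can be expected for asymptotic stability, which is NP-hard \cite{BO}.

We do not claim that the exponent $11/2$ is optimal. The automata of \v Cern\'y \cite{Cer} need contracting words of length $(n-1)^2$, and for stochastic matrices the cubic bound of \cite{CHJsync} is better than ours. We do not know whether a cubic bound holds when negative entries are allowed, nor whether the decision can then be made in $O(mn^2)$ operations.

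Theorem \ref{t:crit} and the first part of Theorem \ref{t:length} use no property of consensus. They apply to any switched linear system with a nonincreasing polyhedral seminorm, at a cost governed by the number of facets of its unit ball rather than by the number of its faces.

\end{document}
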